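# The exact range of asymptotic normality for a smooth copula-based conditional density estimator at interior points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel-smoothed Bernstein estimator of a conditional density proposed by Janssen, Swanepoel and Veraverbeke. It uses $n$ independent observations, an order $m\to\infty$, a bandwidth $b\to0$ and a compactly supported probability kernel of bounded variation. Consider an interior point where the conditional density is positive and the copula density is locally Hölder with exponent $1/4$. We prove that the estimator is asymptotically normal there if and only if $nb\to\infty$ and $m=o(n+n^2b^2)$, and we give one variance formula for this whole range. The exponent $1/4$ cannot be lowered. For twice continuously differentiable densities and a centered kernel we obtain the limit law at the rate $n^{-1/3}$, which the earlier conditions exclude. Under polynomial rate conditions, with a Lipschitz kernel and a continuous response density, we also obtain simultaneous confidence bands on compact interior rectangles.

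*AMS subject classifications:* 62G07, 62G15, 62G20

*Keywords:* Asymptotic normality, Bernstein estimation, Conditional density, Confidence band, Copula

## 1. Introduction

Consider a random sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from a pair $(X,Y)$ with continuous marginal distribution functions $F$, $G$ and copula $C$. Where $C$ has a density $c$ and $G$ has a derivative $g$, the conditional density of $Y$ given $X=x$ is

$$f_x(y)=c\{F(x),G(y)\}\,g(y).\tag{1}$$

Write $H_n$, $F_n$, $G_n$ for the joint and marginal empirical distribution functions, and $C_n(u,v)=H_n\{F_n^{-1}(u),G_n^{-1}(v)\}$ for the empirical copula. Put $P_{m,j}(u)=\binom mj u^j(1-u)^{m-j}$ for $0\le j\le m$, and $P_{m,j}=0$ otherwise. The Bernstein estimator of $c$ (see [6,11]) is

$$c_{m,n}(u,v)=\sum_{i=0}^m\sum_{j=0}^m C_n\Big(\frac im,\frac jm\Big)P'_{m,i}(u)P'_{m,j}(v).$$

We denote by $c_m$ the same expression with $C$ in place of $C_n$.

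Faugeras [5] estimated the two factors in (1) by kernel methods. Janssen, Swanepoel and Veraverbeke [8] instead smoothed their Bernstein estimator [7] of the conditional distribution function. With a kernel $K_0$, a bandwidth $b=b_n$ and $K_b(t)=K_0(t/b)/b$, this gives

$$\widehat f_{x,m,b}(y)=\frac1n\sum_{i=1}^nK_b(y-Y_i)\,c_{m,n}\{F_n(x),G_n(Y_i)\}.\tag{2}$$

Their main theorem assumes that $C$ has Lipschitz second-order partial derivatives on $(0,1)^2$ and that

$$n^{1/2}m^{-5/4}b^{-1/2}\to0,\qquad n^{-1/2}m^{5/6}b^{-1/2}(\ln n\,\ln\ln n)^{1/2}\to0.\tag{3}$$

It states that (2) is asymptotically normal about its mean at interior points, with variance

$$\frac{m^{1/2}}{nb}\,\frac{\|K_0\|^2f_x(y)}{2\sqrt{\pi F(x)\{1-F(x)\}}},\tag{4}$$

where $\|\cdot\|$ is the $L^2$ norm. The relations (3) confine $m$ between $n^{2/5}$ and $n^{3/5}$. As noted in Remark 3 of [8], they exclude the choice $m\asymp n^{1/3}$, $b\asymp n^{-1/6}$ that balances bias and variance, and the rate reached there is $n^{-4/13+\varepsilon}$.

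Related work includes weak convergence of the Bernstein copula process [13] and asymptotic normality of a Bernstein estimator of the cross ratio function [1]. Schärer and Trutschnig [12] recently proved uniform consistency of a Bernstein conditional distribution estimator, for copulas with a continuous Markov kernel and $m=\lfloor n^s\rfloor$, $0<s<1/2$. We know of no limit law for (2) outside the range (3).

In Section 2 we determine all sequences $m\to\infty$, $b\to0$ for which (2) is asymptotically normal. We do this at interior points with $f_x(y)>0$, for compactly supported probability kernels of bounded variation, under a local Hölder condition of order $1/4$ on $c$. We also show that this order is sharp. In Section 3 we construct bands that hold simultaneously in $x$ and $y$ on interior rectangles, under polynomial rate conditions and slightly more regularity.

## 2. Asymptotic distribution of the conditional density estimator

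Fix $x$ and $y$ such that $u=F(x)$ and $v=G(y)$ lie in $(0,1)$. Write $\widehat f=\widehat f_{x,m,b}(y)$, let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, and put

$$\mu_n=\int K_b(y-z)\,c_m\{u,G(z)\}\,dG(z).$$

**Theorem 1.** *Suppose that:*

(a) *On a compact neighborhood of $(u,v)$, $C$ has a continuous density $c$, with modulus of continuity $\omega$.*

(b) *$G$ has a derivative $g(y)$ at $y$, and $f_x(y)=c(u,v)g(y)>0$.*

(c) *$K_0$ is a probability density of bounded variation with bounded support.*

(d) *$m\to\infty$, $b\to0$ and $mb^2\omega(1/m)^4\to0$.*

*Then the following statements are equivalent.*

(i) *$nb\to\infty$ and $m=o(n+n^2b^2)$.*

(ii) *$\widehat f\to f_x(y)$ in probability.*

(iii) *$(\widehat f-\alpha_n)/s_n\rightsquigarrow\mathcal N(0,1)$ for some constants $\alpha_n$ and $s_n>0$.*

*When they hold, $\mathrm E\widehat f=\mu_n+o(\sigma_n)$ and*

$$(\widehat f-\mathrm E\widehat f)/\sigma_n\rightsquigarrow\mathcal N(0,1),$$

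*with convergence of all moments. Here, with $\tau=\sqrt{v(1-v)}/g(y)$,*

$$\sigma_n^2=\frac{m^{1/2}}{n}\,\frac{\|K_b*\varphi_{\tau/\sqrt m}\|^2f_x(y)}{2\sqrt{\pi u(1-u)}}+\frac{\|K_0\|^2f_x(y)^2}{nb\,g(y)}.\tag{5}$$

The last relation in (d) is automatic if $c$ is Hölder with exponent $1/4$ near $(u,v)$. It is also automatic for every continuous $c$ when $mb^2$ is bounded.

**Proof.** Put

$$\ell=m^{-1/2},\qquad h=\max(b,\ell),\qquad \rho^2=\frac1{n\ell h}+\frac1{nb}.$$

Statement (i) is equivalent to $\rho\to0$.

Inequalities below are meant for large $n$. The symbols $\lesssim$, $O(\cdot)$, $\gamma$ and $M$ refer to positive nonrandom constants that may change from line to line. We write $|\cdot|_q$ for the $L^q(\Pr)$ norm, where $q\ge4$ is arbitrary; constants in moment bounds may depend on $q$. We regard $C$ as a measure, write $C(\phi)=\int\phi\,dC$, and use the same notation for other measures. Further, $(\phi\otimes\psi)(s,t)=\phi(s)\psi(t)$ and

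$$[\phi]_I=\sup_I|\phi|+\mathrm{TV}(\phi;I),$$

where TV is total variation. Choose $\eta>0$ such that the squares $Q_j=(u,v)+[-j\eta,j\eta]^2$, $j\le4$, lie in $(0,1)^2$ and in the neighborhood of (a). Put $Q=Q_4$.

*Step 1: The estimator in terms of ranks.* Let $U_j=F(X_j)$ and $V_j=G(Y_j)$. Let $\mathbb P_n$ be the empirical measure of these pairs and $\nu=\mathbb P_n-C$. Denote the marginal distribution functions of $\mathbb P_n$ by $\Gamma_n$ and $\Lambda_n$, and extend both by the identity outside $[0,1]$. Define

$$B(p,s)=mP_{m-1,\lfloor ms\rfloor}(p),\qquad k(r)=K_b\{y-G^{-1}(r)\}\mathbf 1(0<r<1).$$

By (b) and (c), $k$ vanishes outside an interval $S=[v-M_0b,v+M_0b]$, and $[k]_{\mathbb R}\lesssim1/b$. Put $\bar g=\int k(r)\,dr$ and $\widehat g=\int k\,d\Lambda_n$.

Since $X_j\le F_n^{-1}(p)$ if and only if $F_n(X_j-)<p$, we have almost surely

$$\widehat f=\mathbb P_n(\widehat a\otimes\widehat w),\tag{6}$$

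where

$$\widehat a(s)=B\{\Gamma_n(u),\Gamma_n(s-)\},\qquad \widehat w(t)=\int k(r)B\{\Lambda_n(r),\Lambda_n(t-)\}\,d\Lambda_n(r).$$

The nonrandom counterparts of these functions are $a=B(u,\cdot)$ and $w=\int k(r)B(r,\cdot)\,dr$. Note that $c_m(u,r)=C\{a\otimes B(r,\cdot)\}$ and $\mu_n=C(a\otimes w)$. The linear part of $\widehat f$ will be $\nu(\xi)$, with

$$\xi(s,t)=a(s)w(t)+k(t)c_m(u,t).$$

*Step 2: Basic inequalities.* For a rectangle $R$, let $Z(R)$ be the supremum of $|\nu(R')|$ over all rectangles $R'\subset R$. Then

$$|\nu(\phi)|_q\lesssim\{C(\phi^2)/n\}^{1/2}+\|\phi\|_\infty/n,\qquad |Z(R)|_q\lesssim\{C(R)/n\}^{1/2}+1/n.\tag{7}$$

The first bound follows from Bernstein's inequality. For the second we use Kiefer's inequality [9]: for a sample of size $N$ from any bivariate distribution function $H$,

$$\Pr(\sqrt N\|H_N-H\|_\infty>z)\le Me^{-\gamma z^2},$$

with universal constants. Given the number $N$ of points in $R$, this bounds the conditional $L^q$ norm of $nZ(R)$ by $M\sqrt N+|N-nC(R)|$. The first bound, applied to $\mathbf 1_R$, then gives the second.

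Integration by parts yields

$$|\nu(\mathbf 1_{I\times J}\,\phi\otimes\psi)|\lesssim Z(I\times J)\,[\phi]_I[\psi]_J.\tag{8}$$

This is a pathwise inequality, so $\phi$ and $\psi$ may depend on the data.

For $\lambda\ge1/n$ put

$$\Xi_1(\lambda)=(n\lambda)^{1/2}\sup_s\frac{|\Gamma_n(s\pm)-\Gamma_n(u)-(s-u)|}{\lambda+|s-u|},$$

and define $\Xi_2(\lambda)$ in the same way from $\Lambda_n$ and $v$. Applying (7) to the strips $|s-u|\le2^i\lambda$, and to the corresponding horizontal strips, gives

$$|\Xi_1(\lambda)|_q+|\Xi_2(\lambda)|_q\lesssim\sum_{i\ge0}2^{-i/2}\lesssim1.\tag{9}$$

We turn to $B$, and let $p\in[\eta,1-\eta]$. The function $B(p,\cdot)$ is a probability density, and $B$ is unimodal in each argument. Stirling's formula gives

$$\ell^{-1}e^{-M(s-p)^2/\ell^2}\lesssim B(p,s)\lesssim\ell^{-1}e^{-\gamma(s-p)^2/\ell^2},\tag{10}$$

where the upper bound holds for all $s$ and the lower bound for $s\in[\eta,1-\eta]$. Hence $c_m(u,r)\to c(u,v)$ uniformly in $r\in S$. On the event $\Omega_0=\{Z([0,1]^2)\le\eta/2\}$, summing (10) over the points $i/n$ also gives

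$$\begin{aligned}
\int\widehat a\,d\Gamma_n&\lesssim1+(n\ell)^{-1},\\
\widehat w(t)&\lesssim\min\Big\{\frac{\widehat g}{\ell},\frac{1+(n\ell)^{-1}}b\Big\}\exp\Big\{-\frac\gamma{\ell^2}\inf_{r\in S}|\Lambda_n(t-)-\Lambda_n(r)|^2\Big\}.
\end{aligned}\tag{11}$$

The main inequality concerns a common shift of both arguments of $B$. Let $p,p+\delta\in[\eta,1-\eta]$ and $\Delta(s)=B(p+\delta,s+\delta)-B(p,s)$. For bounded continuous $\phi$ with modulus of continuity $\omega_\phi$, we claim that

$$\Big|\int\Delta\,\phi\Big|\lesssim|\delta|\,\{\|\phi\|_\infty+m^{1/2}\omega_\phi(1/m)\}.\tag{12}$$

Let $\phi_j=\phi(j/m-\delta)$, and let $\bar\phi_j$ be the average of $\phi$ over $[j/m-\delta,(j+1)/m-\delta]$. Use $P'_{m,j}=m(P_{m-1,j-1}-P_{m-1,j})$ and evaluate all polynomials at $p+\delta$. Then

$$\begin{aligned}
\frac d{d\delta}\int\Delta\,\phi&=\sum_jP'_{m-1,j}\bar\phi_j-m\sum_jP_{m-1,j}(\phi_{j+1}-\phi_j)\\
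&=\sum_jP'_{m-1,j}(\bar\phi_j-\phi_j)+\sum_j(P'_{m-1,j}-P'_{m,j})\phi_j.
\end{aligned}$$

The formula for the binomial variance gives $\sum_j|P'_{m,j}|\lesssim m^{1/2}$ and $\sum_j|P''_{m,j}|\lesssim m$. Differentiating the identity $P_{m,j}(z)-P_{m-1,j}(z)=zP'_{m,j}(z)/m$ then shows that $\sum_j|P'_{m,j}-P'_{m-1,j}|\lesssim1$. This proves (12).

We also have

$$\|\partial_pB(p,\cdot)\|_1\lesssim1/\ell,\qquad\|\Delta\|_1\lesssim|\delta|^{1/2}.\tag{13}$$

The first bound was just noted. For the second, let $\phi$ be the moving average of $\operatorname{sign}\Delta$ over centered windows of length $\varepsilon\ell$, with $\varepsilon\le1$. Then $\|\Delta\|_1-\int\Delta\phi\le\varepsilon\ell\,\mathrm{TV}(\Delta;\mathbb R)\lesssim\varepsilon$, while (12) gives $|\int\Delta\phi|\lesssim|\delta|/\varepsilon$. Take $\varepsilon=|\delta|^{1/2}$.

Finally, call $\phi$ a *$(p,\lambda)$-weight* if $[\phi]_I\lesssim\lambda^{-1}e^{-\gamma|i|}$ on each block $I=[p+i\lambda,p+(i+1)\lambda]$, $i\in\mathbb Z$. Let $\phi$ be such a weight. Let $T$ be nondecreasing, with $|T(s)-s|\le\varepsilon(\lambda+|s-p|)$ for all $s$ and some $\varepsilon\le1/2$. Then

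$$\phi\circ T\text{ is a }(p,\lambda)\text{-weight},\qquad\|\phi\circ T-\phi\|_1\lesssim\varepsilon.\tag{14}$$

Indeed, $T$ moves the points of the $i$th block by at most $d_i=\varepsilon\lambda(|i|+2)$. The $d_i$-neighborhood $I'$ of that block has distance at least $\lambda(|i|/2-2)$ from $p$. It remains to note that $[\phi\circ T]_I\le[\phi]_{I'}$ and $\int_I|\phi\circ T-\phi|\le2d_i[\phi]_{I'}$.

*Step 3: Approximation of the random weights.* In Steps 3–5 we assume $\rho\to0$. By (7) and (9), all moments of

$$\Xi=1+\Xi_1(\ell)+\Xi_2(h)+n^{1/2}Z([0,1]^2)+(n/b)^{1/2}Z([0,1]\times S)$$

are bounded. By (8), $\widehat g\lesssim\Xi$. We work on the event $\Omega=\{\Xi\le(n\ell)^{1/2}/4\}$, which is contained in $\Omega_0$.

Put $\delta=\Gamma_n(u)-u$ and $\delta'=\Lambda_n(v)-v$. Let $\kappa(dr)=k(r)\,d\Lambda_n(r)$ if $b<\ell$, and $\kappa(dr)=k(r)\,dr$ if $b\ge\ell$. For $z$ near $0$ define

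$$a_z(s)=B(u+z,s+z),\qquad w_z(t)=\int B(r+z,t+z)\,\kappa(dr).$$

We claim that $a$ and $\widehat a$ are $(u,\ell)$-weights, that $w$ is a $(v,h)$-weight, and that there is a function $\widetilde w$ such that $\widetilde w/\Xi$ is a $(v,h)$-weight and

$$\begin{gathered}
\|\widehat w-\widetilde w\|_\infty\lesssim\rho^2,\qquad
\|\widehat a-a_\delta\|_1+\|\widetilde w-w_{\delta'}\|_1\lesssim\Xi^2(n\ell)^{-1/2},\\
\|\widehat a-a\|_1+\|\widetilde w-w\|_1\lesssim\Xi^2\rho^{1/2}.
\end{gathered}\tag{15}$$

The maps $T_1(s)=\Gamma_n(s-)-\delta$ and $T_2(t)=\Lambda_n(t-)-\delta'$ satisfy the hypothesis of (14), at $(u,\ell)$ and $(v,h)$ respectively, with $\varepsilon=\Xi(n\ell)^{-1/2}\le1/4$. We have $\widehat a=a_\delta\circ T_1$ and $|\delta|,|\delta'|\le\Xi n^{-1/2}\le\Xi\rho$. The claims about $a$ and $\widehat a$ therefore follow from (10), (13) and (14).

Suppose that $b<\ell$. Take $\widetilde w=\widehat w=W\circ T_2$, where

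$$W(t)=\int B\{\Lambda_n(r),t+\delta'\}\,\kappa(dr).$$

For $r\in S$ we have $|\Lambda_n(r)-r-\delta'|\lesssim\varepsilon\ell$. Thus $W/\Xi$ and $w$ are $(v,\ell)$-weights by (10), and $\|W-w_{\delta'}\|_1\lesssim\Xi\varepsilon$ by (13). Moreover, (8) and (13) give

$$\|w_0-w\|_1\lesssim\Xi(b/n)^{1/2}\,b^{-1}\int[B(\cdot,t)]_S\,dt\lesssim\Xi(nb)^{-1/2}(1+b/\ell)\lesssim\Xi\rho.$$

Suppose next that $b\ge\ell$, so that $w_0=w$. Put $T_3(r)=\Lambda_n^{-1}(r+\delta')$ and take $\widetilde w=W\circ T_2$, where now

$$W(t)=\int k\{T_3(r)\}B(r+\delta',t+\delta')\,dr.$$

We obtain $\widehat w$ from $\widetilde w$ by rounding the first argument of $B$ up to a multiple of $1/n$. Unimodality and (10) give $\|\widehat w-\widetilde w\|_\infty\lesssim(nb\ell)^{-1}\le\rho^2$.

For $t=T_3(r)$ we have $\Lambda_n(t-)\le r+\delta'\le\Lambda_n(t)$. Hence $|t-r|\le\varepsilon(b+|t-v|)$, and so $|t-r|\le\frac43\varepsilon(b+|r-v|)$. Since $k$ is a $(v,b)$-weight, (14) gives $\|W-w_{\delta'}\|_1\le\|k\circ T_3-k\|_1\lesssim\varepsilon$.

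The successive values of the step function $W$ on its $m$ cells are $\mathrm E\,\psi(O_j-\delta')$. Here $\psi=k\circ T_3$ and $\delta'$ are held fixed, and $O_1<\dots<O_m$ are uniform order statistics. Therefore $[W]_{\mathbb R}\lesssim[k]_{\mathbb R}\lesssim1/b$. Since $\psi$ vanishes outside $[v-Mb,v+Mb]$, (10) bounds $[W]_I$ on the $i$th block, for large $|i|$, by a multiple of

$$\ell^{-1}e^{-\gamma i^2b^2/\ell^2}\lesssim b^{-1}e^{-\gamma|i|}.$$

So $W$ is a $(v,b)$-weight. The same argument applies to $w$.

In both cases, applying (14) to $W\circ T_2$ and (13) to $w_{\delta'}-w_0$ completes the proof of (15).

*Step 4: An asymptotic representation.* Take a Lipschitz function $\chi$ with $0\le\chi\le1$ that equals $1$ on $Q_3$ and $0$ outside $Q$. Let $C^\circ$ have density $\chi c$, and put $C^*=C-C^\circ$. We show that

$$\widehat f=\mu_n+\nu(\xi)+D_n+r_n,\qquad|r_n|_q\lesssim\rho\,(h^{1/2}+\rho^{1/16}),\tag{16}$$

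where $D_n=\mathbf 1_\Omega\,C^\circ(a_\delta\otimes w_{\delta'}-a\otimes w_0)$. Since $(n\ell)^{-1/2}\le\rho h^{1/2}$, terms with $L^q$ norm $O\{(n\ell)^{-1/2}+\rho^2\}$ may be put in $r_n$.

By (6), $\widehat f=(A1)+(A2)+(A3)$, with

$$(A1)=C^\circ(\widehat a\otimes\widehat w),\quad(A2)=(C^*+\mathbf 1_{Q^c}\nu)(\widehat a\otimes\widehat w),\quad(A3)=\nu(\mathbf 1_Q\,\widehat a\otimes\widehat w).$$

We first treat these terms on $\Omega$. As $\chi c$ is bounded, (15) gives

$$(A1)=\int C^\circ\{a\otimes B(r,\cdot)\}\,\kappa(dr)+D_n+O\{\Xi^3(n\ell)^{-1/2}+\rho^2\}.$$

The integrand is bounded and nonrandom. If $b\ge\ell$, we replace $\kappa$ by $k\,d\Lambda_n$. By (7), this changes the integral by $O\{(nb)^{-1/2}\}=O\{(n\ell)^{-1/2}\}$ in $L^q$.

For $(A2)$, let $I_i=[i/m,(i+1)/m)$ and $\widehat R_{ij}=\{(s,t):\Gamma_n(s-)\in I_i,\ \Lambda_n(t-)\in I_j\}$. Put $\pi_{ij}(p,p')=m^2P_{m-1,i}(p)P_{m-1,j}(p')$. Then

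$$(A2)=\int k(r)\sum_{i,j}(C^*+\mathbf 1_{Q^c}\nu)(\widehat R_{ij})\,\pi_{ij}\{\Gamma_n(u),\Lambda_n(r)\}\,d\Lambda_n(r).$$

The marginals of $C^*$ are bounded by Lebesgue measure, so

$$(C^*+\mathbf 1_{Q^c}\nu)(\widehat R_{ij})=C^*(I_i\times I_j)+O(\Xi n^{-1/2}).$$

Both of these masses vanish if $(i/m,j/m)\in Q_2$. For the other indices, $\pi_{ij}$ and its gradient are $O(e^{-\gamma m})$ on $Q_1$. Consequently,

$$(A2)=\int k(r)\,C^*\{a\otimes B(r,\cdot)\}\,d\Lambda_n(r)+O(\Xi^2n^{-1/2}).$$

The leading integrals in $(A1)$ and $(A2)$ add up to

$$\int k(r)c_m(u,r)\,d\Lambda_n(r)=\mu_n+\nu(\xi-a\otimes w).$$

In $(A3)$, replacing $\widehat w$ by $\widetilde w$ costs $O(\rho^2)$, by (11) and (15). Write

$$\widehat a\otimes\widetilde w-a\otimes w=(\widehat a-a)\otimes\widetilde w+a\otimes(\widetilde w-w).$$

Let $N=\lceil\rho^{-1/4}\rceil$, so that $N\le n\ell h$. Split each block $[u+i\ell,u+(i+1)\ell)$ into $N$ equal intervals $I$. Put $J_j=[v+jh,v+(j+1)h)$ and $Z_{ij}=\max_IZ\{Q\cap(I\times J_j)\}$. By (7),

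$$|Z_{ij}|_q\lesssim N^{1/q}\{\ell h/(nN)\}^{1/2}\le\rho^{1/16}(\ell h/n)^{1/2}.$$

By Step 3, the integral of $|\widehat a-a|$ over the $i$th block is at most a multiple of

$$\min(\Xi^2\rho^{1/2},e^{-\gamma|i|})\le\Xi\rho^{1/4}e^{-\gamma|i|/2}.$$

Since $[\phi]_I\le|I|^{-1}\int_I|\phi|+2\mathrm{TV}(\phi;I)$, summing over the $N$ parts gives $\sum_I[\widehat a-a]_I\lesssim\Xi\ell^{-1}e^{-\gamma|i|}$. Now (8) yields

$$|\nu\{\mathbf 1_Q(\widehat a-a)\otimes\widetilde w\}|\lesssim\frac{\Xi^2}{\ell h}\sum_{i,j}e^{-\gamma(|i|+|j|)}Z_{ij}.$$

By Hölder's inequality, the right side has $L^q$ norm $O(\rho^{17/16})$. The term $a\otimes(\widetilde w-w)$ satisfies the same bound, by splitting the blocks $J_j$ instead. Also $a\otimes w$ is bounded outside $Q$, so $|\nu(\mathbf 1_{Q^c}a\otimes w)|_q\lesssim n^{-1/2}$. Thus $(A3)$ equals $\nu(a\otimes w)$ up to an admissible error.

It remains to bound $r_n$ outside $\Omega$. We have $0\le\xi\lesssim n\rho^2$ and $C(\xi)=2\mu_n\lesssim1$, so $|\nu(\xi)|_q\lesssim\rho$ by (7). On $\Omega_0$, (11) gives $\widehat f\lesssim\Xi/h\le\Xi n\ell$. Always $\widehat f\lesssim m^2/b\le n^5$, and $\Pr(\Omega_0^c)\lesssim e^{-\gamma n}$. Hence $|\widehat f|_{2q}\lesssim n\ell$. By Markov's inequality, $\Pr(\Omega^c)$ decreases faster than any power of $1/(n\ell)$. The Cauchy–Schwarz inequality now gives $|r_n\mathbf 1_{\Omega^c}|_q\lesssim(n\ell)^{-1/2}$, which proves (16).

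To bound $D_n$, write its integrand as $(a_\delta-a)\otimes w_{\delta'}+a\otimes(w_{\delta'}-w_0)$, and apply (12) to the sections of $\chi c$. This gives

$$|D_n|_q\lesssim n^{-1/2}\{1+m^{1/2}\omega(1/m)\}\le\rho\,\{h+(h/\ell)^{1/2}\omega(1/m)\}.\tag{17}$$

Since $(h/\ell)^2=\max(1,mb^2)$, this is $o(\rho)$ by (d).

*Step 5: Variance and normality.* By (b), $G^{-1}$ has derivative $1/g(y)$ at $v$. Hence $bk(v+bz)\to K_0\{-z/g(y)\}$ for almost all $z$, boundedly and with bounded support. In particular, $\bar g\to g(y)$ and $b\|k\|^2\to g(y)\|K_0\|^2$.

Pass to a subsequence along which $(b/h,\ell/h)\to(\beta_1,\beta_2)$. The density $w/\bar g$ is a mixture of the densities $B(r,\cdot)$, with mixing density $k/\bar g$. By the binomial central limit theorem, the law with density $z\mapsto hw(v+hz)/\bar g$ converges to that of

$$-g(y)(\beta_1\zeta_0+\beta_2\tau\zeta),$$

where $\zeta_0$ has density $K_0$ and $\zeta$ is an independent standard normal variable. These rescaled densities have uniformly bounded variation and are $O(e^{-\gamma|z|})$. By Helly's selection theorem and dominated convergence, they converge in $L^2$. The densities of $-g(y)(b\zeta_0+\ell\tau\zeta)/h$ have the same $L^2$ limit, for the same reason. Applying this argument also to $a$, we obtain along the full sequence

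$$\|w\|^2\sim g(y)\|K_b*\varphi_{\tau\ell}\|^2\asymp\frac1h,\qquad\|a\|^2\sim\frac1{2\ell\sqrt{\pi u(1-u)}}.$$

Continuity of $c$ and the tail bound in (10) give

$$C(a^2\otimes w^2)\sim c(u,v)\|a\|^2\|w\|^2,\qquad\int k(t)^2c_m(u,t)^2\,dt\sim c(u,v)^2g(y)\|K_0\|^2/b.$$

The cross term in $C(\xi^2)$ is $O\{h^{-1}C(a\otimes k)\}=O(1/h)=o(n\rho^2)$, and $C(\xi)=O(1)$. Hence

$$\operatorname{var}\nu(\xi)\sim\sigma_n^2\asymp\rho^2.$$

The summands of $\nu(\xi)/\sigma_n$ are uniformly $O(\rho)$, so Lindeberg's theorem applies. All moments of $\nu(\xi)/\sigma_n$ are bounded, and $\mu_n\to f_x(y)$. Together with (16) and (17), this shows that (i) implies (ii), (iii) and the final assertions of the theorem.

*Step 6: Necessity of* (i). Since $\widehat f\ge0$, statement (iii) forces $\alpha_n/s_n\to\infty$. Thus each of (ii) and (iii) implies

$$\widehat f/\alpha_n\to1\text{ in probability, for some constants }\alpha_n>0.\tag{18}$$

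Suppose that (i) fails. If $nb$ is bounded along a subsequence, then $\Pr(\widehat f=0)\ge(1-2M_0b)^n$ stays away from zero along it, and (18) fails.

Otherwise we pass to a subsequence with $nb\to\infty$ and $n\ell h=O(1)$. Put

$$h'=\max(b,n^{-1/2}),\quad\ell'=\frac1{nh'},\quad\theta=\frac{\ell'}\ell,\quad d(s,t)=\max\Big(\frac{|s-u|}{\ell'},\frac{|t-v|}{h'}\Big).$$

Then $\theta\gtrsim1$, $\ell'\le h'$ and $n\ell'\to\infty$. With probability tending to one, $\Omega_0$ holds, $\widehat g\asymp1$, and, by (9), the suprema in the definitions of $\Xi_1(\ell')$ and $\Xi_2(h')$ are at most $1/4$.

Let $A_n=\{1+(n\ell)^{-1}\}/(b\ell)$ if $b\ge n^{-1/2}$, and $A_n=\ell^{-2}$ otherwise. We claim that there are a constant $z_0$ and nonrandom rectangles $R_n$ with $C(R_n)\asymp1/n$ such that, with probability tending to one,

$$\widehat a\otimes\widehat w\le MA_ne^{-\gamma\theta^2d^2}\ \text{ on }\{d\ge z_0\},\qquad\widehat a\otimes\widehat w\ge M^{-1}A_ne^{-M\theta^2}\ \text{ on }R_n.\tag{19}$$

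For large $z_0$, the inequality $|s-u|\ge z_0\ell'$ implies $|\Gamma_n(s-)-\Gamma_n(u)|\ge|s-u|/2$. Likewise, $|t-v|\ge z_0h'$ implies $|\Lambda_n(t-)-\Lambda_n(r)|\ge|t-v|/2$ for all $r\in S$. So the upper bound follows from (10) and (11).

For the lower bound take $R_n=[u-\ell',u+\ell']\times J$, with $J$ chosen below. On the first factor, $\widehat a\gtrsim\ell^{-1}e^{-M\theta^2}$ by (10). If $b<n^{-1/2}$, then $h'=\ell'$, and (10) gives the same bound for $\widehat w$ on $J=[v-h',v+h']$.

If $b\ge n^{-1/2}$, then $\ell\lesssim b$. By (c), $K_0$ is bounded away from zero on some interval. By (b), it follows that $k\gtrsim1/b$ on an interval of length $\asymp b$. Let $J$ be its middle third. With probability tending to one, each outer third contains at least $\gamma nb$ of the $V_i$. For every $t\in J$ there are then at least $\gamma(1+n\ell)$ indices $i$ with $k(V_i)\gtrsim1/b$ and $|\Lambda_n(V_i)-\Lambda_n(t-)|\le\ell$. Hence $\widehat w(t)\gtrsim(1+n\ell)/(nb\ell)$. In both cases $C(R_n)\asymp1/n$, because $c(u,v)>0$. This proves (19).

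Put $t_n=A_ne^{-M\theta^2}/(Mn)$, with the constants of (19). With probability bounded away from zero, $R_n$ contains an observation. Therefore $\liminf\Pr(\widehat f\ge t_n)>0$.

On the other hand, $nC\{d\le z\}\lesssim z^2$ for all $z\ge1$. For $zh'\le\eta$ this follows from the boundedness of $c$. For $zh'>\eta$ it follows from $nC\{d\le z\}\le2nz\ell'=2z/h'$.

Fix a large integer $z\ge z_0$. With probability bounded away from zero, $\{d\le z\}$ contains no observation. Given this event, Markov's inequality shows that with probability at least $1-M\sum_{i>z}i^{-2}\ge1/2$, each set $\{d\le i\}$, $i>z$, contains at most $i^4$ observations. If (19) also holds, then

$$\widehat f\le\frac{MA_n}n\sum_{i\ge z}(i+1)^4e^{-\gamma\theta^2i^2}\le\frac{t_n}2,$$

provided that $z$ was chosen large enough; here we use $\theta\gtrsim1$. So $\liminf\Pr(\widehat f\le t_n/2)>0$ as well, which contradicts (18). □

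**Remark 1.** Formula (5) takes three forms.

- If $mb^2\to\infty$, then $\sigma_n^2$ is asymptotic to (4).
- If $mb^2\to\lambda\in(0,\infty)$, then $\|K_0\|^2$ in (4) must be replaced by $\|K_0*\varphi_{\tau/\sqrt\lambda}\|^2$. This is strictly smaller, by Plancherel's identity.
- If $mb^2\to0$, then
$$\sigma_n^2\sim\frac mn\,\frac{g(y)f_x(y)}{4\pi\sqrt{u(1-u)v(1-v)}}+\frac{\|K_0\|^2f_x(y)^2}{nb\,g(y)},$$
and the second term dominates when $mb\to0$.

**Remark 2.** The second relation in (3) implies (i), and the product of the two relations implies $mb^2\to\infty$. Theorem 1 therefore contains the theorem of [8] when $f_x(y)>0$. The degenerate case is covered too, since Steps 1–4 do not use positivity. If $c(u,v)=0$, or if $g(y)=0$ and hence $\bar g\to0$, then $C(\xi^2)=o(n\rho^2)$, and so $\widehat f-\mathrm E\widehat f=o_P(\rho)$.

The term $D_n$ in (16) is caused by the random displacement of the Bernstein cells. The next result shows that it can affect the limit law.

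**Theorem 2.** *There is a copula with a density $1/2\le c\le3/2$, whose modulus of continuity is $O\{t^{1/4}\ln(1/t)\}$ as $t\to0$, with the following property. For uniform marginals, $x=y=1/2$, $m=\lfloor n^{1/2}\rfloor$, $b=(\ln n)^{-2}$ and any kernel as in* (c), *statement* (iii) *is false.*

These sequences satisfy (i), and even (3), while $mb^2\omega(1/m)^4$ is bounded. So convergence to zero in (d) cannot be weakened to boundedness, and no Hölder exponent below $1/4$ suffices for all $m$ and $b$.

**Proof.** For $j\ge1$ let $m_j=2^{4^j}$, $N_j=m_j+m_j^{1/2}$ and $\epsilon_j=\epsilon_0m_j^{-1/4}\ln m_j$, where $\epsilon_0>0$ is such that $\sum_{j\ge1}\epsilon_j\le1/2$. Take a Lipschitz function $\psi$ with $|\psi|\le1$, $\int_0^1\psi=0$ and $\psi=1$ near $1/2$. Define

$$c(s,t)=1+\phi(s)\psi(t),\qquad\phi(s)=\sum_{j\ge1}\epsilon_j\cos(2\pi N_js).$$

This is a copula density, and

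$$\omega(t)\lesssim t+\sum_j\epsilon_j\min(1,m_jt)\lesssim t^{1/4}\ln(1/t).$$

Consider the subsequence $n=m_j^2$, so that $m=m_j$. Then $\sigma_n$ is asymptotic to a positive multiple of $\epsilon_jm^{-1/2}$. The representation (16) and the analysis of $\nu(\xi)$ did not use the last relation in (d), so they apply here. Choose $\eta$ so small that $c(s,t)=1+\phi(s)$ on $Q$. By (10), on $\Omega$,

$$D_n=\int(a_\delta-a)\phi+O(e^{-\gamma m}).$$

The function $\phi$ with its $j$th term removed has modulus of continuity $O(m^{-3/4})$ at $1/m$. By (12), it contributes $O_P(n^{-1/2})=o_P(\sigma_n)$ to $D_n$.

For the $j$th term, put $t=2\pi m^{-1/2}$ and $p=1/2+\delta$. Since $m^{1/2}$ is an even integer,

$$\begin{aligned}
\int a_\delta(s)e^{2\pi\mathrm iN_js}\,ds&=e^{-2\pi\mathrm iN_j\delta}\,(1-p+pe^{\mathrm it})^{m-1}\,\frac{e^{\mathrm it}-1}{\mathrm i(2\pi+t)}\\
&=m^{-1/2}e^{-\pi^2/2}e^{-2\pi\mathrm im\delta}\{1+o_P(1)\}.
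\end{aligned}$$

The same formula with $\delta=0$ applies to $a$. Thus $D_n/\sigma_n=\lambda\{\cos(2\pi m\delta)-1\}+o_P(1)$ for some $\lambda>0$.

The covariance of $\nu(\xi)/\sigma_n$ and $2m\delta=2n^{1/2}\delta$ is $O\{1/(n^{1/2}\sigma_n)\}=o(1)$. By Lindeberg's theorem, these two variables converge jointly to independent standard normal variables $\zeta_1$ and $\zeta_2$. Hence

$$(\widehat f-\mu_n)/\sigma_n\rightsquigarrow\zeta_1+\lambda\{\cos(\pi\zeta_2)-1\}.$$

The second summand is bounded and nonconstant, so the limit is not normal, by Cramér's decomposition theorem. The convergence of types theorem now excludes (iii). □

We next add the bias, whose leading terms agree with Remark 2 of [8]. Let $\mu_2(K_0)=\int t^2K_0(t)\,dt$ and, with subscripts denoting partial derivatives at $(u,v)$,

$$\beta=g(y)\{(1-2u)c_u+(1-2v)c_v+u(1-u)c_{uu}+v(1-v)c_{vv}\}.$$

**Corollary.** *Assume* (a)–(d) *and* (i). *Suppose also that $\int tK_0(t)\,dt=0$ and that $c$ and $g$ are twice continuously differentiable near $(u,v)$ and $y$. Then*

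$$\mathrm E\{\widehat f-f_x(y)\}^2=\sigma_n^2+\Big\{\frac{b^2}2\mu_2(K_0)f_x''(y)+\frac\beta{2m}\Big\}^2+o(\sigma_n^2+b^4+m^{-2}).$$

*For $b\sim d_1n^{-1/6}$ and $m\sim d_2n^{1/3}$, with $d_1,d_2>0$, conditions* (d) *and* (i) *hold, the mean squared error is of order $n^{-2/3}$, and*

$$n^{1/3}\{\widehat f-f_x(y)\}\rightsquigarrow\mathcal N\Bigg[\frac{d_1^2}2\mu_2(K_0)f_x''(y)+\frac\beta{2d_2},\ \frac{d_2^{1/2}\|K_{d_1}*\varphi_{\tau/\sqrt{d_2}}\|^2f_x(y)}{2\sqrt{\pi u(1-u)}}\Bigg].$$

**Proof.** The first, second and fourth moments about $p$ of the density $B(p,\cdot)$ are $(1-2p)/(2m)$, $p(1-p)/m+O(m^{-2})$ and $O(m^{-2})$. Taylor's formula and (10) give

$$c_m(u,r)=c(u,r)+\frac{\beta}{2mg(y)}+o(1/m)$$

uniformly on $S$. Inserting this in $\mu_n$ yields

$$\mu_n=f_x(y)+\frac{b^2}2\mu_2(K_0)f_x''(y)+\frac\beta{2m}+o(b^2+m^{-1}).\tag{20}$$

Now apply Theorem 1. □

Let us compare these findings with the literature. Under the smoothness conditions of the corollary, (2) attains the rate $n^{-1/3}$ of the estimators of Rosenblatt [10] and Faugeras [5]. At this rate $mb^2$ has a finite positive limit. By Remark 1, carrying (4) over to this case would overstate the variance.

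When $mb^2\to0$ and $mb\to\infty$, the variance of (2) coincides with the one reported in [8] for the product estimator $c_{m,n}\{F_n(x),G_n(y)\}\,\widehat g$. The orders $m\asymp n$ and $b\asymp n^{-1/5}$ used in the simulations of [8] violate (3) but satisfy (i).

The use of local increments of the empirical process to handle ranks goes back at least to Stute [14], and oscillation bounds also underlie [7,8]. The remainder in [8] is obtained from a remainder for the distribution function, divided by $b$. We avoid that loss by localizing in both coordinates and by treating the common shift of the ranks through (12).

## 3. Simultaneous confidence bands

Because (16) holds in every $L^q$, it can be used at polynomially many points at once. We combine it with the Gaussian multiplier method of Chernozhukov, Chetverikov and Kato [2]. With $0/0=0$, define

$$\widehat\xi_j=\widehat a(U_j)\widehat w(V_j)+K_b(y-Y_j)\,\widehat f/\widehat g,\qquad\widehat\sigma^2=\frac1{n^2}\sum_{j=1}^n\widehat\xi_j^{\,2}.$$

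These functions of $(x,y)$ can be computed from the data, since $\widehat g=n^{-1}\sum_iK_b(y-Y_i)$ and

$$\widehat a(U_j)=B\{F_n(x),F_n(X_j-)\},\qquad\widehat w(V_j)=\frac1n\sum_iK_b(y-Y_i)B\{G_n(Y_i),G_n(Y_j-)\}.$$

Let $\mathcal T=[x_1,x_2]\times[y_1,y_2]$ and $0<\alpha<1$. Take independent standard normal variables $e_1,\dots,e_n$, independent of the data. Let $\widehat z$ be the conditional $(1-\alpha)$-quantile, given the data, of

$$\sup_{\mathcal T}\frac{|\sum_je_j\widehat\xi_j|}{n\widehat\sigma}.$$

The construction is the same in all three cases of Remark 1.

**Theorem 3.** *Suppose that:*

(a′) *The rectangle $[F(x_1),F(x_2)]\times[G(y_1),G(y_2)]$ lies in $(0,1)^2$. On a neighborhood of it, $C$ has a positive density that is Hölder with exponent $1/4$.*

(b′) *$g$ is continuous and positive on a neighborhood of $[y_1,y_2]$.*

(c′) *$K_0$ is a Lipschitz probability density with bounded support.*

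(d′) *$b+m^{-1}+(nb)^{-1}+m/(n+n^2b^2)=O(n^{-\varepsilon})$ for some $\varepsilon>0$.*

*Then*

$$\Pr\big\{|\widehat f_{x,m,b}(y)-\mathrm E\widehat f_{x,m,b}(y)|\le\widehat z\,\widehat\sigma(x,y)\text{ for all }(x,y)\in\mathcal T\big\}\to1-\alpha.$$

*The expectation may be replaced by $f_x(y)$ if, in addition, $c$ and $g$ are twice continuously differentiable on these neighborhoods, $\int tK_0(t)\,dt=0$ and $(b^2+m^{-1})(\ln n)^{1/2}=o(\rho)$.*

**Proof.** We use three known bounds. Let $\Psi$ be the distribution function of the maximum norm of a centered Gaussian vector in $\mathbb R^p$, $p\ge3$, with unit variances and covariance matrix $\Sigma$.

1. Take $n$ independent, identically distributed centered vectors with covariance matrix $\Sigma$ and coordinates bounded by $L_n\ge1$. The distribution function of the maximum norm of their sum divided by $n^{1/2}$ is uniformly within $O[\{L_n^2\ln^7(pn)/n\}^{1/6}]$ of $\Psi$ [4, Proposition 2.1].
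2. Replacing $\Sigma$ by a covariance matrix at entrywise distance $\Delta$ changes $\Psi$ uniformly by $O[\Delta^{1/3}\{1\vee\ln(2p/\Delta)\}^{2/3}]$ [3, Theorem 2].
3. For all $z$ and $t>0$, $\Psi(z+t)-\Psi(z)\lesssim t(\ln p)^{1/2}$ [3, Theorem 3].

Index all quantities by $(u,y)$, where $u=F(x)$. By compactness, the constants in Steps 1–4 can be chosen uniformly on $\mathcal T$. Also $\bar g\asymp1$, and $c_m(u,r)=c(u,v)+O(h^{1/4})$ for $r\in S$.

For a fixed large $z$, the $C$-integral of $a\otimes w$ over $[u-z\ell,u+z\ell]\times[v-zh,v+zh]$ is bounded away from zero. So is the integral of $k\,c_m(u,\cdot)$ over $S$. The Cauchy–Schwarz inequality gives $C(\xi^2)\gtrsim(\ell h)^{-1}+b^{-1}$. Hence $\operatorname{var}\nu(\xi)\asymp\rho^2$ uniformly.

Call a quantity *negligible* if it is $O_P(n^{-\gamma})$ for some $\gamma>0$. By (d′), $h$ and $\rho$ are negligible. By (a′), (16) and (17), uniformly on $\mathcal T$,

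$$|\widehat f-\mu_n-\nu(\xi)|_q\lesssim\rho\,(h^{1/2}+\rho^{1/16}).\tag{21}$$

Take a grid of mesh $\asymp n^{-D}$ in $(u,y)$, with $D\ge3$ fixed. The $L^q$ norm of a maximum of $p$ variables is at most $p^{1/q}$ times their largest $L^q$ norm, and $q$ is arbitrary. So the maximum of $\Xi$ over the grid is $O_P(n^\gamma)$ for every $\gamma>0$. In particular, $\Omega$ holds at all grid points with probability tending to one. By (7) and (21), the quantities

$$\frac{\widehat f-\mu_n-\nu(\xi)}\rho,\qquad\widehat f-\mu_n,\qquad\widehat g-\bar g,\qquad\frac{\mathbb P_n(\xi\xi')-\operatorname{cov}(\xi,\xi')}{n\rho^2}$$

are negligible uniformly over the grid, where $\xi'$ belongs to a second grid point. For the last one we use $\|\xi\xi'\|_\infty\lesssim(n\rho^2)^2$, $C\{(\xi\xi')^2\}\lesssim(n\rho^2)^3$ and $n\rho^2\ge h^{-2}$.

We next show that

$$\frac1{n\rho^2}\cdot\frac1n\sum_j\{\widehat\xi_j-\xi(U_j,V_j)\}^2\tag{22}$$

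is negligible uniformly over the grid. For the second summand of $\xi$, note that $\sup_{r\in S}|\widehat f/\widehat g-c_m(u,r)|$ is negligible and that $\int k^2\,d\Lambda_n\lesssim\Xi/b$. For the first summand,

$$\|\widehat a\otimes\widehat w-a\otimes w\|_\infty\lesssim\Xi n\rho^2,$$

so it suffices to show that $\mathbb P_n|\widehat a\otimes\widehat w-a\otimes w|$ is negligible. Outside $Q$ the integrand is $O(\Xi e^{-\gamma m})$. Inside $Q$, up to an error $O(\rho^2)$, we need only integrate

$$|\widehat a-a|\otimes\widetilde w+a\otimes|\widetilde w-w|.$$

Its $C$-integral over $Q$ is $O(\Xi^3\rho^{1/2})$, by (15). Its $\nu$-integral satisfies the bound proved for $(A3)$, because taking absolute values does not increase $[\,\cdot\,]_I$. This proves the claim about (22).

It follows that $\widehat\sigma^2/\operatorname{var}\nu(\xi)-1$ is negligible uniformly over the grid. So is the largest entrywise difference between the correlation matrix $\Sigma$ of the variables $\nu(\xi)$ and the conditional covariance matrix of the variables $\sum_je_j\widehat\xi_j/(n\widehat\sigma)$.

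We now pass from the grid to $\mathcal T$. With probability tending to one, no interval between neighboring grid values of $u$ contains two of the $U_j$. Every $u$ then has a neighboring grid value with the same value of $\Gamma_n$. The statistics $\widehat f$, $\widehat g$, $\widehat a(U_j)\widehat w(V_j)$ and $K_b(y-Y_j)$ depend on $u$ only through $\Gamma_n(u)$. They are bounded and Lipschitz in $y$, and $\mu_n$ is Lipschitz in $(u,y)$, all with constants at most a fixed power of $n$.

On the grid, $\widehat g\gtrsim1$ and $\widehat\sigma\gtrsim\rho\ge n^{-1/2}$ with probability tending to one. For $D$ large, these lower bounds extend to $\mathcal T$. The ratio $(\widehat f-\mu_n)/\widehat\sigma$ and the unit vector $(\widehat\xi_j)_j/(n\widehat\sigma)$ then lie within $n^{-2}$ of their values at a grid point. So the suprema over $\mathcal T$ of the statistic and of the multiplier process differ negligibly from their maxima over the grid. By (21), $\sup_{\mathcal T}|\mathrm E\widehat f-\mu_n|/\rho$ is negligible as well.

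Apply bounds 1–3 with $\ln p=O(\ln n)$ and $L_n\asymp n^{1/2}\rho$, and note that the Gaussian maximum is $O_P\{(\ln n)^{1/2}\}$. The distribution function of $\sup_{\mathcal T}|\widehat f-\mathrm E\widehat f|/\widehat\sigma$ is then uniformly within $o(1)$ of $\Psi$. The conditional distribution function of the multiplier supremum is uniformly within $o_P(1)$ of $\Psi$. Hence, for every small $t>0$, $\widehat z$ lies between the $(1-\alpha-t)$- and $(1-\alpha+t)$-quantiles of the continuous function $\Psi$ with probability tending to one. This proves the first assertion.

Under the additional assumptions, (20) gives $\sup_{\mathcal T}|\mu_n-f_x(y)|/\rho=o\{(\ln n)^{-1/2}\}$. By bound 3, a shift of this size does not change the limiting coverage. □

**Remark 3.** The choice $m\asymp n^{2/5}$, $b\asymp n^{-1/5}$ satisfies (d′) and the additional rate condition in Theorem 3. In that case $\rho\asymp n^{-3/10}$, while $b^2+m^{-1}\asymp n^{-2/5}$.
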